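# Partial calmness of polyhedral bilevel programs with affinely perturbed costs and right-hand sides: constraint qualifications, sharp orders and stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimistic bilevel programs with polyhedral upper level constraints whose follower solves a linear or convex quadratic program. The follower's Hessian and constraint matrix are constant, while the cost vector and the right-hand side both depend affinely on the leader's variable. Dempe and Zemkoho asserted that linearity in the follower's variable implies partial calmness, but this is known to be false. For the above class we obtain necessary and sufficient conditions. Partial calmness holds for all Lipschitz objectives having a local solution at a given point if and only if the Abadie constraint qualification holds there. It holds for all such $C^{1,1}$ objectives if and only if the Guignard constraint qualification holds at all nearby feasible points. For $C^{1,\theta}$ objectives, the best guaranteed order of exact penalization is $1$, $(1+\theta)/2$ or $1/2$, and these two conditions decide which. For a given quadratic objective, partial calmness is equivalent to a multiplier rule at the nearby solutions of equal value. We apply the results to toll setting and demand adjustment with affine link costs.

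**Keywords:** Bilevel programming, Partial calmness, Optimal value function, Constraint qualifications, Exact penalization.

**AMS subject classifications:** 90C30, 90C31, 90C33, 91A65.

## 1 Introduction

This paper deals with the optimal value reformulation of the optimistic bilevel programming problem, in which the follower's optimality is expressed by requiring the optimality gap to vanish. This constraint violates the Mangasarian–Fromovitz constraint qualification (CQ). Ye and Zhu [21] therefore introduced partial calmness, which says that the gap is a locally exact penalty. Dempe and Zemkoho [2, Theorem 4.2] stated that partial calmness holds whenever the follower's problem is linear in the follower's variable and always solvable, the leader is unconstrained, and the leader's objective is Lipschitz continuous.

Mehlitz, Minchenko and Zemkoho [16] refuted this statement. They proved it for lower level problems in which only the right-hand side is perturbed, and also under inner semicontinuity combined with a constant rank condition. Other sufficient conditions are due to Ye [20] and to Mehlitz and Minchenko [15]. All of these results rest on a linear error bound for the follower's solution set. Henrion and Surowiec [5] showed that such a bound can already fail for affinely perturbed costs. In other settings, Ke, Yao, Ye and Zhang [9] proved generic partial calmness of the combined reformulation for a scalar leader's variable, and Kalmoun [8] studied gap penalties for strongly monotone followers.

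There is parallel work on penalizing the complementarity product in programs with linear complementarity constraints. The square root of the product is an exact penalty, and the product itself is exact under strict complementarity; see Luo, Pang, Ralph and Wu [13]. It is locally exact at strongly stationary points satisfying second order sufficient conditions; see Ralph and Wright [17]. Global exactness for multi-affine objectives and separable constraints was shown by Hu and Liu [7], extending work such as [10]. These results also give sufficient conditions.

We give necessary and sufficient conditions when the leader acts affinely on the costs and the right-hand side simultaneously. The follower's constraint matrix is constant, the upper level constraints are polyhedral, and a fixed convex quadratic term may be added to the follower's objective. We assume no boundedness, Slater condition, nondegeneracy, or uniqueness of solutions or multipliers. Our main result, Theorem 4.4, shows that exactly one of three situations occurs at a feasible point. Each statement below concerns the objectives for which that point is a local solution.

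- The Abadie CQ holds at the point. Then partial calmness holds for every locally Lipschitz objective. This is the only situation compatible with a linear error bound.
- The Abadie CQ fails, but the Guignard CQ holds at all nearby feasible points. Then the best guaranteed order of penalization for $C^{1,\theta}$ objectives is $(1+\theta)/2$. In particular, partial calmness holds for every $C^{1,1}$ objective.
- The Guignard CQ fails somewhere in every neighborhood. Then the best guaranteed order is $1/2$, even for $C^\infty$ objectives.

Gould and Tolle [4] showed that the Guignard CQ characterizes the validity of multiplier rules for all differentiable objectives. In our class it also characterizes the generally stronger property of exact penalization. Theorem 4.7 gives a corresponding result for a single objective: for quadratic objectives, among others, partial calmness is equivalent to stationarity of the nearby solutions of equal value.

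Our results do not cover nonlinear right-hand sides or nonpolyhedral upper level constraints, which [16, Theorem 4.1] allows when the costs are constant. Example 4 shows that both characterizations become false for quadratic cost perturbations and for affine matrix perturbations.

Section 2 collects the tools. In Section 3 we describe the gap function, define the two CQs, and relate them to the KKT reformulation. Section 4 contains the results on partial calmness, and Section 5 applies them to transportation networks.

## 2 Background material

We use the Euclidean norm, and write $\operatorname{co}$ for the convex hull and $\operatorname{dist}$ for the distance to a set. Polyhedra are closed and convex, and polytopes are bounded polyhedra. A *quadratic function* is a polynomial of degree at most two.

Let $S$ be a finite union of polyhedra and $z\in S$. The Bouligand tangent cone $T_S(z)$ is a finite union of polyhedral cones, and $S$ coincides with $z+T_S(z)$ near $z$. In particular, $\operatorname{co}T_S(z)$ is closed. The normal cone to a polyhedron $Z$ is denoted by $N_Z$.

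Let $\mathcal F_0$ be the class of locally Lipschitz functions. For $0<\theta\le1$, let $\mathcal F_\theta=C^{1,\theta}$ be the class of differentiable functions with locally $\theta$-Hölder gradient. Such a function satisfies, on bounded sets,

$$|F(z')-F(z)-\nabla F(z)^\top(z'-z)|\le K\|z'-z\|^{1+\theta}.\tag{1}$$

Throughout, $K$ denotes a constant that may change from line to line and is independent of the running points and step lengths.

Hoffman's bound [6] implies that two intersecting polyhedra $P,P'$ satisfy

$$\operatorname{dist}(z,P\cap P')\le K\operatorname{dist}(z,P')\quad\text{for all }z\in P.\tag{2}$$

We also use the following fact from [18, Chapters 2 and 3].

**(T)** The union of finitely many polytopes $P_1,\dots,P_r$ has a finite triangulation in which each $P_i$ is a union of simplices. After one barycentric subdivision, each simplex meets any union of some of the $P_i$ in a single, possibly empty, face.

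Finally, a feasible convex quadratic program that is bounded below has a solution, and its solutions are exactly its KKT points.

## 3 The optimal value reformulation

### 3.1 Reformulation and gap function

Write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$. We consider the problem to

$$\text{minimize }F(z)\ \text{ subject to }z\in Z,\ y\in\Psi(x),\tag{3}$$

where $Z$ is a polyhedron and $\Psi(x)$ is the solution set of the problem to

$$\text{minimize }f(x,y)=\tfrac12y^\top Qy+a(x)^\top y\ \text{ subject to }Cy\le d(x).\tag{4}$$

Unless stated otherwise, $C\in\mathbb R^{p\times m}$ is constant, $Q$ is constant, symmetric and positive semidefinite, and

$$a(x)=Ax+a_0,\qquad d(x)=Dx+d_0.$$

The linear lower level problem corresponds to $Q=0$. An additional term $b(x)$ in $f$, as in [2], would cancel from the gap.

Let $\varphi(x)$ be the optimal value of (4) and let $s(z)=d(x)-Cy$. Define

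$$\Omega=\{z\in Z\mid s(z)\ge0,\ \varphi(x)>-\infty\},\qquad G(z)=f(x,y)-\varphi(x).$$

Then $G\ge0$ on $\Omega$, and (3) is the problem to

$$\text{minimize }F(z)\ \text{ subject to }z\in S:=\{z\in\Omega\mid G(z)\le0\}.\tag{5}$$

Call $(u,\lambda)$ *dual feasible* at $x$ if $\lambda\ge0$ and $Qu+a(x)+C^\top\lambda=0$. Call it a *KKT pair* if also $s(x,u)\ge0$ and $\lambda^\top s(x,u)=0$. For a dual feasible pair and every $y$,

$$f(x,y)=\lambda^\top s(x,y)+\tfrac12(y-u)^\top Q(y-u)-\tfrac12u^\top Qu-\lambda^\top d(x).$$

Hence $\varphi(x)\ge-\tfrac12u^\top Qu-\lambda^\top d(x)$, and

$$G(z)\le\lambda^\top s(z)+\tfrac12(y-u)^\top Q(y-u),\tag{6}$$

with equality for a KKT pair. For $z\in S$, let $\Lambda(z)$ be the set of all $\lambda$ such that $(y,\lambda)$ is a KKT pair at $x$.

The next lemma is classical in parametric optimization, cf. [1]. We include its short proof.

**Lemma 3.1.** *The set $\Omega$ is a polyhedron and $S$ is a finite union of polyhedra. Moreover, $\Omega$ is a finite union of polyhedra on each of which $G$ is quadratic.*

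*Proof.* If (4) is feasible, then $\varphi(x)>-\infty$ exactly when a dual feasible pair exists. The set of $x$ admitting such a pair is a projection of a polyhedron, so $\Omega$ is a polyhedron.

The graph of $\Psi$ is a projection of the KKT set. It is therefore a finite union of polyhedra $P=\{(x,y)\mid By\le r(x)\}$ with $r$ affine. This proves the claim on $S$.

For such a $P$ and an index set $I$, let $y_I(x)=B_I^+r_I(x)$, where $B_I^+$ is the pseudoinverse and $y_\emptyset=0$. Every nonempty fiber of $P$ has a minimal face $\{y\mid B_Iy=r_I(x)\}$, and this face contains $y_I(x)$. Thus the finitely many polyhedra $\{x\mid(x,y_I(x))\in P\}$ cover $\operatorname{dom}\Psi$. On each of them, $\varphi(x)=f(x,y_I(x))$ is quadratic. □

### 3.2 CQs and stationarity

By Lemma 3.1, $G$ is continuous on $\Omega$. For $z\in S$ and $h\in T_\Omega(z)$, the function $t\mapsto G(z+th)$ is quadratic for small $t\ge0$. Let $G'(z;h)\ge0$ be its slope at zero. The *linearized cone* of (5) is

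$$L(z)=\{h\in T_\Omega(z)\mid G'(z;h)=0\}.$$

It contains $T_S(z)$, and

$$G(z+th)=O(t^2)\quad\text{as }t\downarrow0,\quad\text{for every }h\in L(z).\tag{7}$$

**Definition 3.2.** Let $z\in S$. The *Abadie CQ* holds at $z$ if $L(z)=T_S(z)$. The *Guignard CQ* holds at $z$ if these two cones have the same dual cone, that is, if $L(z)\subseteq\operatorname{co}T_S(z)$. For differentiable $F$, the point $z$ is *stationary* if $\nabla F(z)^\top h\ge0$ for all $h\in L(z)$.

These notions can be expressed without $\varphi$. Fix $z\in S$ and put $s=s(z)$. For $h=(\xi,\eta)$, put $\dot s=D\xi-C\eta$. For $\lambda\in\Lambda(z)$, let $L_\lambda(z)$ consist of all $h\in T_Z(z)$ for which some $(\dot u,\dot\lambda)$ satisfies

$$
\begin{aligned}
&Q\dot u+A\xi+C^\top\dot\lambda=0,\\
&\dot s_i\ge0\ \text{ if }s_i=0,\qquad \dot s_i=0\ \text{ if }\lambda_i>0,\\
&\dot\lambda_i\ge0\ \text{ if }\lambda_i=0,\qquad \dot\lambda_i=0\ \text{ if }s_i>0.
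\end{aligned}\tag{8}
$$

This polyhedral cone depends on $\lambda$ only through its support.

**Theorem 3.3.** *For $z\in S$ we have $L(z)=\bigcup_{\lambda\in\Lambda(z)}L_\lambda(z)$. For differentiable $F$, the point $z$ is stationary if and only if for every $\lambda\in\Lambda(z)$ there are $\alpha\in\mathbb R^p$ and $\nu\in\mathbb R^m$ such that*

$$
\begin{aligned}
&0\in\nabla F(z)+(A^\top\nu-D^\top\alpha,\ C^\top\alpha)+N_Z(z),\qquad Q\nu=0,\\
&\alpha_i=0\ \text{ if }s_i>0,\qquad (C\nu)_i=0\ \text{ if }\lambda_i>0,\\
&\alpha_i\ge0\ \text{ and }\ (C\nu)_i\ge0\ \text{ if }s_i=\lambda_i=0.
\end{aligned}\tag{9}
$$

*Proof.* Let $h\in L_\lambda(z)$. For small $t\ge0$, we have $z+th\in Z$ and $s+t\dot s\ge0$, and $(y+t\dot u,\lambda+t\dot\lambda)$ is dual feasible at $x+t\xi$. Hence $z+th\in\Omega$. By (6) and (8), $G(z+th)=O(t^2)$, so $h\in L(z)$.

Conversely, let $h\in L(z)$. The triples $(t,u',\lambda')$ for which $(u',\lambda')$ is a KKT pair at $x+t\xi$ form a finite union of polyhedra. Their projections onto the $t$-axis are closed intervals covering all small $t\ge0$. One of them therefore contains an interval $[0,t_0]$ with $t_0>0$. Joining two points of the corresponding polyhedron gives KKT pairs $(u+t\dot u,\lambda+t\dot\lambda)$ for $0\le t\le t_0$.

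For these pairs, (6) is an equality at $z+th$. At $t=0$ it gives $\lambda^\top s=0$ and $Q(y-u)=0$, so $\lambda\in\Lambda(z)$. Differentiation at $t=0$ then gives

$$0=G'(z;h)=\lambda^\top\dot s+\dot\lambda^\top s.$$

Primal and dual feasibility yield the first line of (8) and its two inequalities. Consequently all terms $\lambda_i\dot s_i$ and $\dot\lambda_is_i$ are nonnegative. They must all vanish, which proves (8).

Finally, by Farkas' lemma applied to (8), system (9) is solvable exactly when $\nabla F(z)^\top h\ge0$ on $L_\lambda(z)$. □

**Remark 3.4.** For $Q=0$, system (9) is strong stationarity [19] of $(z,\lambda)$ for the KKT reformulation, and $L_\lambda(z)$ is the projection of the linearized cone of that reformulation. Its tangent cone projects into $T_S(z)$. Thus our Guignard CQ holds at $z$ whenever the Guignard CQ for the KKT reformulation, considered in [2, 3], holds at $(z,\lambda)$ for all $\lambda\in\Lambda(z)$.

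## 4 Partial calmness

**Definition 4.1.** Let $\bar z$ be a local optimal solution of (5) and $0<\gamma\le1$. Problem (5) is *partially calm of order $\gamma$* at $\bar z$ if there is $\mu>0$ such that

$$F(z)-F(\bar z)+\mu G(z)^\gamma\ge0\quad\text{for all }z\in\Omega\text{ near }\bar z.\tag{10}$$

Since $G$ is continuous on $\Omega$, order $1$ is partial calmness in the sense of [2, 21], and each order implies all smaller ones.

We begin with a lower estimate that retains both the first and the second order growth of a quadratic function.

**Lemma 4.2.** *Let $\Sigma$ be a simplex with vertices $v_0,\dots,v_k,w_1,\dots,w_l$. Let $\psi$ be quadratic and nonnegative on $\Sigma$, with zero set $\Sigma_0=\operatorname{co}\{v_0,\dots,v_k\}$ in $\Sigma$. Then the functions*

$$b_j(v)=\nabla\psi(v)^\top(w_j-v)$$

*are affine and nonnegative on $\Sigma_0$. Write $z\in\Sigma$ as*

$$z=v+\sum_j\tau_j(w_j-v),\qquad v\in\Sigma_0,\quad \tau_j\ge0,\quad \tau:=\sum_j\tau_j\le1.\tag{11}$$

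*There is $c>0$, independent of $z$, such that*

$$\psi(z)\ge(1-\tau)\sum_j\tau_jb_j(v)+c\tau^2.\tag{12}$$

*Proof.* As $\psi$ vanishes on $\Sigma_0$, we have $\nabla\psi(v)^\top(v-v_0)=0$ there. Hence $b_j(v)=\nabla\psi(v)^\top(w_j-v_0)$ is affine. It is nonnegative because $v$ minimizes $\psi$ on $\Sigma$.

For $w\in\Sigma$, comparison of the values at $t=0,1$ and of the slopes at $t=0$ gives

$$\psi(v+t(w-v))=t(1-t)\nabla\psi(v)^\top(w-v)+t^2\psi(w).\tag{13}$$

The case $\tau=0$ of (12) is trivial. Otherwise take $t=\tau$ and $w=\sum_j\tau_jw_j/\tau$, and let $c>0$ be the minimum of $\psi$ on $\operatorname{co}\{w_1,\dots,w_l\}$. □

Fix $\bar z\in S$ and a closed cube $W$ centered at $\bar z$. By Lemma 3.1 and (T), there is a triangulation of $\Omega\cap W$ such that

- $\bar z$ is a vertex and $G$ is quadratic on each simplex;
- $S\cap W$ is a union of simplices, and each simplex meets $S$ in a possibly empty face.

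Call a simplex *local* if $\bar z$ is one of its vertices. The finitely many local simplices cover $\Omega$ near $\bar z$. On each of them we use the notation of Lemma 4.2 with $\psi=G$ and $v_0=\bar z$. Thus $\Sigma_0=\Sigma\cap S$, and for $v\in\Sigma_0$,

$$b_j(v)=0\iff w_j-v\in L(v).\tag{14}$$

If $z\to\bar z$ in (11), then $\tau\to0$ and $v\to\bar z$. Hence (12) gives, near $\bar z$,

$$\|z-v\|\le K\tau,\qquad \tau\le KG(z)^{1/2},\qquad \tau_jb_j(v)\le2G(z).\tag{15}$$

The first two inequalities recover the known square root error bound of Luo and Pang [12] and Luo and Sturm [14]. The third allows us to go beyond order $1/2$, by reducing (10) to a condition at feasible points.

**Lemma 4.3.** *Let $0<\theta\le1$ and $F\in\mathcal F_\theta$, and let $\bar z$ be a local optimal solution of (5). For $v\in S$ near $\bar z$, put*

$$\varepsilon(v)=(F(v)-F(\bar z))^{1/(1+\theta)}.$$

*Then (5) is partially calm of order $(1+\theta)/2$ at $\bar z$ if and only if there is $\kappa>0$ such that*

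$$\nabla F(v)^\top(w_j-v)\ge-\kappa\,(b_j(v)+\varepsilon(v))^\theta\tag{16}$$

*for every local simplex, every $j$, and all $v\in\Sigma_0$ near $\bar z$.*

*Proof.* Assume (16). Write $z\in\Omega$ near $\bar z$ in the form (11), and let $\varepsilon=\varepsilon(v)$. By (1) and subadditivity of $t\mapsto t^\theta$,

$$F(z)-F(\bar z)\ge\varepsilon^{1+\theta}-\kappa\tau\varepsilon^\theta-\kappa\sum_j\tau_jb_j(v)^\theta-K\tau^{1+\theta}.$$

We have $\kappa\tau\varepsilon^\theta\le\varepsilon^{1+\theta}+(\kappa\tau)^{1+\theta}$. Moreover, (15) gives

$$\tau^{1+\theta}\le KG(z)^{(1+\theta)/2},\qquad
\tau_jb_j(v)^\theta=(\tau_jb_j(v))^\theta\tau_j^{1-\theta}\le KG(z)^{(1+\theta)/2}.$$

Together these estimates prove (10).

For the converse, note that the left side of (16) is bounded. It is therefore enough to find $\rho_0>0$ such that, for $v\in\Sigma_0$ near $\bar z$,

$$\nabla F(v)^\top(w_j-v)\ge-K\rho^\theta\quad\text{whenever }b_j(v)+\varepsilon(v)<\rho\le\rho_0.\tag{17}$$

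Indeed, if $b_j(v)+\varepsilon(v)<\rho_0$ we let $\rho$ decrease to this number, and otherwise (16) holds for large $\kappa$.

For $\rho$ as in (17), let $z=v+\rho(w_j-v)$. By (13), $G(z)\le K\rho^2$. If $\rho_0$ is small, (10) and (1) give

$$0\le\varepsilon(v)^{1+\theta}+\rho\,\nabla F(v)^\top(w_j-v)+K\rho^{1+\theta}.$$

Since $\varepsilon(v)<\rho$, this is (17). □

We can now state the main result. Here "near $\bar z$" always includes $\bar z$ itself.

**Theorem 4.4.** *Consider (3)–(4) under the assumptions of Section 3.1. Let $\bar z\in S$ and $\theta\in[0,1]$. Exactly one of the following cases occurs, and we define $\gamma^*$ accordingly.*

1. *The Abadie CQ holds at $\bar z$. Put $\gamma^*=1$.*
2. *The Abadie CQ fails at $\bar z$, and the Guignard CQ holds at all points of $S$ near $\bar z$. Put $\gamma^*=(1+\theta)/2$.*
3. *Every neighborhood of $\bar z$ contains a point of $S$ where the Guignard CQ fails. Put $\gamma^*=1/2$.*

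*Let $0<\gamma\le1$. Problem (5) is partially calm of order $\gamma$ at $\bar z$ for every $F\in\mathcal F_\theta$ having $\bar z$ as a local optimal solution if and only if $\gamma\le\gamma^*$. In case 3, a single $C^\infty$ objective excludes all orders above $1/2$.*

*Proof.* Steps 1–3 establish the order $\gamma^*$, and Steps 4–5 show that it cannot be improved.

*Step 1: order $1/2$ always holds.* Let $F$ be locally Lipschitz. Local optimality and (15) give

$$F(z)\ge F(v)-K\tau\ge F(\bar z)-K\tau\tag{18}$$

near $\bar z$, and $\tau\le KG(z)^{1/2}$.

*Step 2: the Abadie CQ gives order $1$.* In a local simplex, the points $\bar z+t(w_j-\bar z)$ with $0<t\le1$ lie outside $S$. Hence $w_j-\bar z\notin T_S(\bar z)=L(\bar z)$, and $b_j(\bar z)>0$ by (14). All $b_j$ are thus bounded away from zero near $\bar z$. By (15), $\tau\le KG(z)$, and (18) applies.

*Step 3: the Guignard CQ near $\bar z$ gives order $(1+\theta)/2$.* By Step 1 we may assume $\theta>0$. Choose $W$ so small that the Guignard CQ holds on $S\cap W$. By Lemma 4.3 it suffices to verify (17).

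Fix a local simplex and an index $j$, and write $w=w_j$ and $b=b_j$. Choose $R\ge1$ such that each positive value $b(v_i)$ is at least $1/R$. Let

$$v=\sum_i\beta_iv_i\in\Sigma_0,\qquad b(v)+\varepsilon(v)<\rho\le\rho_0,$$

where the $\beta_i$ are barycentric coordinates. We take $v$ so close to $\bar z$ that $\beta_0\ge1/2$, and require $(k+1)R\rho_0\le1/2$. Every point at which $F$ is evaluated below lies in $S$ within distance $K\rho$ of $v$. After shrinking $\rho_0$ and the neighborhood of $\bar z$, we thus have $F\ge F(\bar z)$ at all these points.

We first move $v$ to a face on which $b$ vanishes. Let

$$I=\{i\mid\beta_i\ge R\rho\},\qquad \Sigma_I=\operatorname{co}\{v_i\mid i\in I\}.$$

Then $0\in I$. Since $b$ is affine and nonnegative, $\beta_ib(v_i)\le b(v)<\rho$. For $i\in I$ this gives $b(v_i)<1/R$, and hence $b(v_i)=0$. So $b$ vanishes on $\Sigma_I$. Define

$$v^\circ=v+\sum_{i\notin I}\beta_i(v_0-v_i),\qquad v'=2v-v^\circ.\tag{19}$$

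We have $\sum_{i\notin I}\beta_i\le kR\rho\le\beta_0$. Both points therefore belong to $\Sigma_0$ and lie within $K\rho$ of $v$. Moreover, $v^\circ\in\Sigma_I$, and its coordinates with indices in $I$ are at least $\rho$. By (1),

$$F(v^\circ)+F(v')\le2F(v)+K\rho^{1+\theta}.$$

Using $F(v')\ge F(\bar z)$ and $\varepsilon(v)<\rho$, we obtain

$$F(v^\circ)-F(\bar z)\le K\rho^{1+\theta}.$$

Another application of (1) now shows that, for $\|h\|\le\operatorname{diam}W$,

$$v^\circ+\rho h\in S\quad\Longrightarrow\quad\nabla F(v^\circ)^\top h\ge-K\rho^\theta.\tag{20}$$

Next we use the CQ at the barycenter $m_I$ of $\Sigma_I$. Since $b(m_I)=0$, we have

$$w-m_I\in L(m_I)\subseteq\operatorname{co}T_S(m_I).$$

The point $m_I$ is interior to $W$ because $0\in I$. Near $m_I$, the set $S$ is thus the union of those simplices contained in $S$ that have $\Sigma_I$ as a face. It follows that

$$w-m_I=\sum_rc_r(u_r-m_I),\qquad c_r\ge0,\tag{21}$$

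where the sum is finite and $\operatorname{co}(\Sigma_I\cup\{u_r\})\subseteq S\cap W$ for every $r$. There are only finitely many pairs $(\Sigma_I,w)$. We fix one representation (21) for each pair that occurs, so $\sum_rc_r$ is bounded independently of $v$ and $\rho$.

The coordinates of $v^\circ$ in $\Sigma_I$ are at least $\rho$. Hence $v^\circ+\rho(u_r-m_I)$ is a convex combination of $u_r$ and the vertices of $\Sigma_I$, and it lies in $S$. Also $v^\circ+\rho(m_I-v^\circ)\in\Sigma_I\subseteq S$. Applying (20) to these directions and using (21), we get

$$\nabla F(v^\circ)^\top(w-v^\circ)
=\sum_rc_r\nabla F(v^\circ)^\top(u_r-m_I)+\nabla F(v^\circ)^\top(m_I-v^\circ)\ge-K\rho^\theta.$$

Replacing $v^\circ$ by $v$ changes the left side by at most $K\rho^\theta$. This proves (17).

*Step 4: without the Abadie CQ, no order above $(1+\theta)/2$ is guaranteed.* Choose a unit vector $h\in L(\bar z)\setminus T_S(\bar z)$. Let $\chi$ be a smooth function on the unit sphere that equals $1$ at $h$ and vanishes on the unit vectors of $T_S(\bar z)$. Put $F(\bar z)=0$ and

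$$F(z)=-\|z-\bar z\|^{1+\theta}\,\chi\!\left(\frac{z-\bar z}{\|z-\bar z\|}\right)\quad\text{for }z\ne\bar z.$$

This function is smooth away from $\bar z$ and positively homogeneous of degree $1+\theta$ about $\bar z$, so $F\in\mathcal F_\theta$. It vanishes on $S$ near $\bar z$, which is therefore a local solution. As $F(\bar z+th)=-t^{1+\theta}$, relations (7) and (10) force $2\gamma\le1+\theta$.

*Step 5: in case 3, no order above $1/2$ is guaranteed.* Suppose that the Guignard CQ fails at $\hat z\in S$. By separation, there are a vector $e$ and $h\in L(\hat z)$ with

$$e^\top h<0,\qquad e^\top h'\ge0\quad\text{for all }h'\in T_S(\hat z).$$

The function $e^\top(z-\hat z)$ has a local minimum on $S$ at $\hat z$ and decreases linearly along $h$. By (7), it violates (10) at $\hat z$ for every $\gamma>1/2$. This settles the case $\hat z=\bar z$.

Otherwise, choose points of failure $z_i\to\bar z$, with corresponding vectors $e_i,h_i$. Passing to a subsequence, we find pairwise disjoint closed balls $B_i$ centered at $z_i$ such that $\bar z\notin B_i$ and $S\cap B_i\subseteq z_i+T_S(z_i)$. Let $\chi_i\ge0$ be smooth, supported in $B_i$, and equal to $1$ near $z_i$. Define

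$$F(z)=\sum_i\delta_i\chi_i(z)\,e_i^\top(z-z_i),$$

where $\delta_i>0$ is so small that the $i$th term has $C^i$ norm at most $2^{-i}$. Then $F\in C^\infty$, $F\ge0$ on $S$, and $F(\bar z)=0$. For every $i$, every $\mu>0$ and every $\gamma>1/2$,

$$F(z_i+th_i)+\mu G(z_i+th_i)^\gamma=t\,\delta_ie_i^\top h_i+O(t^{2\gamma})<0$$

for small $t>0$. Thus (10) fails in every neighborhood of $\bar z$.

Finally, Steps 2 and 5 show that cases 1 and 3 are incompatible. Hence exactly one of the three cases occurs. □

Taking $\theta=0$ and $\theta=1$ gives the two characterizations stated in the abstract. A linear error bound $\operatorname{dist}(z,S)\le KG(z)$ near $\bar z$ implies the Abadie CQ there by (7), so arguments based on such a bound reach only case 1. For convex inequalities, the link between the Abadie CQ and error bounds is due to Li [11].

**Corollary 4.5.** *The following statements are equivalent.*

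1. *For every linear $F$, problem (5) is partially calm at all its local optimal solutions.*
2. *The same holds for every $F\in C^{1,1}$.*
3. *The Guignard CQ holds at every point of $S$.*

*Proof.* Statement 3 implies statement 2 by Theorem 4.4, and statement 2 implies statement 1. The first paragraph of Step 5 shows that statement 1 implies statement 3. □

**Remark 4.6.** The Guignard CQ near $\bar z$ is a finite condition. For any triangulation as above, it is equivalent to the inclusions

$$w_j-m_I\in\operatorname{co}T_S(m_I),$$

taken over all local simplices, all $j$, and all faces $\Sigma_I\ni\bar z$ of $\Sigma_0$ on which $b_j$ vanishes. Indeed, Step 3 uses only these inclusions, so by Step 5 they exclude case 3. Conversely, apply the CQ at a relative interior point of $\Sigma_I$ close to $\bar z$. The tangent cone to $S$ there equals $T_S(m_I)$ and contains all directions parallel to $\Sigma_I$, which gives the inclusion. Each inclusion is a linear feasibility problem, although there may be exponentially many of them.

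Even in case 3, a particular objective may give a partially calm problem. The next theorem decides this for several classes of objectives.

**Theorem 4.7.** *Let $\bar z$ be a local optimal solution of (5), and let $M=\{z\in S\mid F(z)=F(\bar z)\}$. Assume one of the following.*

*(a) $F$ is quadratic, not necessarily convex.*

*(b) $F\in C^{1,1}$, the set $M$ coincides near $\bar z$ with a finite union of polyhedra, and for some $c>0$,*

$$F(z)-F(\bar z)\ge c\operatorname{dist}(z,M)^2\quad\text{for all }z\in S\text{ near }\bar z.$$

*(c) $F$ is convex and differentiable.*

*Then the following statements are equivalent.*

*(i) Problem (5) is partially calm at $\bar z$.*

*(ii) Problem (5) is partially calm of some order $\gamma>1/2$ at $\bar z$.*

*(iii) Every point of $M$ near $\bar z$ is stationary.*

*Under (c), they are also equivalent to stationarity of $\bar z$ alone.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and let $z\in M$ be near $\bar z$ and $h\in L(z)$. By (7) and (10),

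$$0\le t\,\nabla F(z)^\top h+o(t)+O(t^{2\gamma})\quad\text{as }t\downarrow0.$$

This proves (iii). It remains to derive (i) from (iii).

Assume (b). Choose $W$ so that $M\cap W$ is a finite union of polytopes consisting of stationary points. Include these polytopes when applying (T). Then $\Sigma\cap M$ is a face of $\Sigma_0$ for each local simplex $\Sigma$.

We verify (16) with $\theta=1$. If $b_j(\bar z)>0$, it holds near $\bar z$ for large $\kappa$. Otherwise put

$$I=\{i\mid v_i\in M,\ b_j(v_i)=0\},$$

so that $0\in I$. For $v=\sum_i\beta_iv_i$ near $\bar z$, define $v^\circ$ by (19) with this $I$. Then $v^\circ\in M\cap W$ and $b_j(v^\circ)=0$. Stationarity and (14) give

$$\nabla F(v^\circ)^\top(w_j-v^\circ)\ge0.\tag{22}$$

We estimate $\beta_i$ for $i\notin I$. If $b_j(v_i)>0$, then $\beta_i\le Kb_j(v)$. If $v_i\notin M$, the $i$th barycentric coordinate vanishes on $\Sigma\cap M$, so

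$$\beta_i\le K\operatorname{dist}(v,\Sigma\cap M)\le K\operatorname{dist}(v,M)\le K\varepsilon(v).$$

The middle inequality follows from (2): for $v$ near $\bar z$, a nearest point of $M$ lies in one of the polytopes of $M\cap W$ that contain $\bar z$. We conclude that $\|v-v^\circ\|\le K(b_j(v)+\varepsilon(v))$. Since $\nabla F$ is locally Lipschitz, (22) implies (16). Lemma 4.3 gives (i).

Next we show that (a) implies (b). Choose $W$ so that $\bar z$ minimizes $F$ on $S\cap W$, which is a finite union of polytopes. Let $P$ be a face of one of them whose relative interior meets $M$. The set

$$M_P=\{z\in P\mid\nabla F(z)\perp P-P\}$$

is a polytope containing all points of $M$ in the relative interior of $P$. For $z,z'\in M_P$,

$$F(z')-F(z)=\tfrac12(\nabla F(z)+\nabla F(z'))^\top(z'-z)=0.$$

Hence $M_P\subseteq M$, and $M\cap W$ is the union of the finitely many sets $M_P$. Triangulate as above and apply Lemma 4.2 to $F-F(\bar z)$ on each simplex $\Sigma_0$. Its zero set there is the face $\Sigma_0\cap M$, so (12) gives the growth condition in (b).

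Finally, assume (c) and let $\bar z$ be stationary. For $z$ as in (11), convexity gives

$$F(z)-F(\bar z)\ge(1-\tau)\nabla F(\bar z)^\top(v-\bar z)+\sum_j\tau_j\nabla F(\bar z)^\top(w_j-\bar z).$$

The first term is nonnegative because $v-\bar z\in T_S(\bar z)\subseteq L(\bar z)$. By (14), so are the terms with $b_j(\bar z)=0$. For the remaining indices, (15) gives $\tau_j\le KG(z)$ near $\bar z$. This proves (i). □

In particular, let $Q=0$, let $F$ be quadratic, and let $\bar z$ be a strict local solution. By Theorem 3.3, the optimal value reformulation is partially calm at $\bar z$ exactly when $(\bar z,\lambda)$ is strongly stationary for the KKT reformulation for every $\lambda\in\Lambda(\bar z)$. For isolated solutions, the sufficiency part is the optimal value counterpart of the penalty result in [17].

Theorem 4.4 also yields a class with perturbations of both kinds in which the conclusion of [2, Theorem 4.2] holds without any CQ having to be checked.

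**Corollary 4.8.** *Let $Q=0$ and $x=(x^1,x^2)$. Assume that $a$ depends only on $x^1$, that $d$ depends only on $x^2$, and that $Z=X^1\times Z^2$ for polyhedra $X^1$ and $Z^2$ in the spaces of $x^1$ and $(x^2,y)$. Then the Guignard CQ holds on $S$. Hence, for every $F\in C^{1,1}$, problem (5) is partially calm at all its local optimal solutions.*

*Proof.* Let $h=(\xi^1,\xi^2,\eta)\in L_\lambda(z)$, with $\dot\lambda$ as in (8). For small $t\ge0$, the point $(x^1+t\xi^1,x^2,y)$ belongs to $S$, with multiplier $\lambda+t\dot\lambda$. The point $(x^1,x^2+t\xi^2,y+t\eta)$ also belongs to $S$, with multiplier $\lambda$. Thus $h\in T_S(z)+T_S(z)$. Now apply Theorem 3.3 and Corollary 4.5. □

The first two examples show that cases 2 and 3 of Theorem 4.4 both occur when one variable enters the cost and the right-hand side. In Examples 1–3, $Z$ is the whole space.

**Example 1.** Let the follower minimize $xy$ subject to $y\ge x$. Then $\Omega=\{0\le x\le y\}$ and $G=x(y-x)$, and $S$ consists of the two boundary rays of $\Omega$. The Abadie CQ holds away from the origin, while

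$$T_S(0)\ne L(0)=\Omega=\operatorname{co}T_S(0).$$

The origin is therefore in case 2. There is no linear error bound, yet partial calmness holds at every local solution for every $C^{1,1}$ objective.

**Example 2.** Let the follower minimize $xy$ subject to $0\le y\le x$. Now $\Omega=\{0\le y\le x\}$, $G=xy$ and $S=\mathbb R_+\times\{0\}$. Since $L(0)=\Omega$, the origin is in case 3. It is the unique solution for $F=x-2y$, but $F(t,t)=-t$ and $G(t,t)=t^2$.

The nearby points cannot be omitted from Theorem 4.4 or Theorem 4.7.

**Example 3.** Let the follower minimize $x_1y$ subject to $y\ge0$, $y\ge-x_2$ and $y\le x_1$. Then

$$G=x_1\,(y-\max\{0,-x_2\}),\qquad S=\{z\mid y=\max\{0,-x_2\}\le x_1\}.$$

The cone $\Omega$ is generated by $(1,0,0)$, $(0,1,0)$ and $(1,-1,1)$. These vectors lie in $S$, so the Guignard CQ holds at the origin.

Let $F=x_1^2+x_2(x_1-2y)$. On $S$ it equals $x_1^2+x_1x_2$ for $x_2\ge0$, and $x_1^2+x_1x_2+2x_2^2$ for $x_2<0$. The origin is thus a global solution, and it is stationary because $\nabla F(0)=0$. However, for $r,t>0$,

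$$F(t,r,t)=t^2-rt,\qquad G(t,r,t)=t^2.$$

Fixing a small $r$ and letting $t\downarrow0$ excludes every order above $1/2$.

The last example shows that the assumptions on $a$ and $C$ cannot simply be dropped.

**Example 4.** Let $x\in\mathbb R^2_+$, and let the follower minimize $x_1x_2y$ subject to $0\le y\le1$. Then $G=x_1x_2y$, and Definition 3.2 still makes sense. Where exactly one coordinate vanishes, $L=T_S$. Where at least two vanish, $L=T_\Omega=\operatorname{co}T_S$. So the Guignard CQ holds on $S$. The objective

$$F=x_1^2+x_2^2+y^2-\tfrac32(x_1x_2+x_1y+x_2y)$$

satisfies $F\ge\frac14\|z\|^2$ on $S$, and its unique solution $0$ is stationary. Nevertheless $F(t,t,t)=-\frac32t^2$ and $G(t,t,t)=t^3$, so partial calmness fails.

The same happens if the follower minimizes $x_1y'$ over $(y,y')$ subject to $0\le y\le1$ and $y'=x_2y$. Here the cost vector and the constraint matrix are both affine in $x$.

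## 5 Application to toll setting and demand adjustment

We use the network model of [2, Section 5], with affine link costs and with tolls added. Let $\Delta$ and $\Gamma$ be the link–route and the origin-destination–route incidence matrices. For demands $d$ and route capacities $c$, the set of feasible link flows is

$$V(d,c)=\{\Delta q\mid0\le q\le c,\ \Gamma q=d\}.$$

The cost of link $\ell$ under the flow $v_\ell$ is $t_\ell+\pi_\ell+k_\ell v_\ell$, where $\pi_\ell$ is a toll and $k_\ell\ge0$ measures congestion. The traffic assignment problem is to

$$\text{minimize }\tfrac12\sum_\ell k_\ell v_\ell^2+(t+\pi)^\top v\ \text{ subject to }v\in V(d,c).\tag{23}$$

Given polyhedra $\Pi$ and $\mathcal D$, the leader's problem is to

$$\text{minimize }F(\pi,d,c,v)\ \text{ subject to }\pi\in\Pi,\ (d,c)\in\mathcal D,\ v\text{ solves (23)}.\tag{24}$$

For $\Pi=\{0\}$ and fixed capacities, this is the demand adjustment problem (DAP). Dempe and Zemkoho derived optimality conditions for the DAP under the assumption of partial calmness. The next theorem says when that assumption holds in the present model.

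**Theorem 5.1.** *Let $\bar z$ be a local optimal solution of (24).*

*(i) If all $k_\ell=0$ and $F\in C^{1,1}$, then (24) is partially calm at $\bar z$, and $\bar z$ is stationary.*

*(ii) If the $k_\ell\ge0$ are arbitrary and $F$ is convex and differentiable, then (24) is partially calm at $\bar z$ if and only if $\bar z$ is stationary. Otherwise its largest order of partial calmness at $\bar z$ is $1/2$.*

*Proof.* The graph of $V$ is a projection of a polyhedron. It is thus described by inequalities in $v$ with a constant matrix and a right-hand side affine in $(d,c)$. Hence (24) has the form (3)–(4), with $x=(\pi,d,c)$, $y=v$ and $Q=\operatorname{diag}(k_\ell)$.

For (i), apply Corollary 4.8 with $x^1=\pi$ and $x^2=(d,c)$. Stationarity follows from local optimality and the Guignard CQ. Part (ii) follows from Theorem 4.7 under assumption (c), together with Step 1 of the proof of Theorem 4.4. □

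Part (i) covers objectives that combine the toll revenue $\pi^\top v$ with least squares errors in demands and flows. It needs the separation of $\Pi$ from $\mathcal D$. To see this, take one unit of demand and two parallel routes. Give the first route cost $1+\pi$ and capacity $c$, and the second cost $1$ and capacity $2$. Under the joint constraint $\pi=c$, the problem reduces near $\pi=0$ to Example 2.

Part (ii) covers the least squares DAP with affine congestion. For this problem, partial calmness at a local solution is equivalent to the solvability of finitely many linear systems (9), one for each support of a lower level multiplier.
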